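\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,dsfont,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\uR}{\underline{\mathcal{R}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\ind}{\mathds{1}}
\allowdisplaybreaks
\begin{document}

\title{Covariance Steering for Markov Jump Linear Systems Beyond Chebyshev Bounds:\\ CVaR Is the Limit of Polynomial Time}
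\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much conservatism is computationally necessary in chance-constrained covariance steering for Markov jump linear systems (MJLS). Existing methods use Chebyshev-type bounds, because the state is a mixture with exponentially many components. We give a randomized approximation scheme that works with the conditional value-at-risk (CVaR) of the true closed-loop distribution and competes with all causal policies. For any fixed $\eps>0$, it loses only an $\eps$ fraction of the Chebyshev margin. Its operation count is polynomial in the dimensions, the horizon, the numbers of modes and constraints, and the inverse risk levels. The degree depends on $\eps$ alone, and no assumption is made on stability, conditioning, or moments beyond the second. We then prove that CVaR is the limit: a safe, upper semicontinuous, law-invariant surrogate that lies below CVaR for even one distribution makes the problem NP-hard to approximate. Among monotone, homogeneous, Lipschitz surrogates, every convex one has an approximation scheme and every other one is NP-hard. We also show that the degree must grow with $1/\eps$ unless satisfiability is tractable.
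\end{abstract}

\section{Introduction}
Covariance steering asks for a feedback policy that brings the first two moments of a stochastic system to prescribed targets at low cost \cite{hotz,chen}. For linear systems with Gaussian noise, affine feedback keeps the state Gaussian. Chance constraints then become conditions on these two moments, and the design can be carried out by convex programming \cite{okamoto,liu}. Optimal history-affine policies for that problem have Markovian realizations \cite{kumagai}.

Markov jump linear systems (MJLS) \cite{costa} model abrupt events such as actuator faults and missed thrust \cite{masto}. With $N$ modes and horizon $T$, the state is a mixture of up to $N^T$ components, and two moments no longer determine its tails. Shrivastava and Oguri \cite{so} formulated chance-constrained covariance steering for MJLS and handled the mixture with the Cantelli and Chebyshev inequalities. Wang, Ganguly, and Tsiotras \cite{wang} obtained an exact semidefinite program for the problem without chance constraints, and again used sufficient moment conditions for the constrained problem. At risk level $\alpha$, such conditions demand a margin of about $\alpha^{-1/2}$ standard deviations. The first example in \cite{so} allows a risk of $5\%$ and reports a violation rate of $0.01\%$.

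The natural alternative is the conditional value-at-risk (CVaR) \cite{ru}, the least conservative of the convex approximations in \cite{ns}. Risk constraints for switching systems can be imposed on a scenario tree \cite{sopasakis}, whose size is exponential in $T$. General multistage methods have complexity bounds exponential in the horizon \cite{lanzhou} or in the state dimension \cite{lan}. The closest algorithms to ours are those of Zhang and Jaillet \cite{zhang} and Cetin et al.\ \cite{cetin}, who evaluate a bounded number of gradient steps online by nested simulation; see \cite{goldberg} for a related idea in optimal stopping. In \cite{zhang}, the stages are coupled through the objective, the per-stage domains and Lipschitz constants are bounded, and a total error $\eps T$ costs $O(Te^{C/\eps^2})$ oracle calls. This does not give a polynomial bound when the dynamics are exact, possibly unstable, and every stage has its own constraint.

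On the negative side, chance-constrained programs are NP-hard \cite{luedtke}, and so is a scenario-wise rescaling of CVaR \cite{chenjiang}. These results concern particular formulations. They leave open whether some other safe surrogate could be both tractable and less conservative than CVaR.

In this work, we locate the boundary. The contributions are threefold. (1) We give a polynomial-time approximation scheme for CVaR-constrained covariance steering of MJLS over all causal policies (Theorem~\ref{thm:main}). (2) We prove that every safe surrogate below CVaR is NP-hard (Theorem~\ref{thm:frontier}), and that convexity decides tractability in a natural class of surrogates (Theorem~\ref{thm:dich}). (3) We show that the scheme cannot be made fully polynomial (Theorem~\ref{thm:nofptas}). To our knowledge, neither the scheme nor the classification was previously known.

We take nested simulation from \cite{zhang,cetin,goldberg}. Its cost is exponential in the nesting depth, so the task is to make that depth independent of the system. We do this in two steps. Each iteration solves the quadratic part of the problem exactly by coupled Riccati equations, with every output weighted by its own scale. The many iterations needed to find these scales and the Lagrange multipliers are placed in an outer loop, which passes on only a finite vector and so adds no nesting.

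\subsubsection*{Notation}
$|\cdot|$ is the Euclidean or Frobenius norm, $\ind$ is an indicator, and $a_+=\max(a,0)$. For a scalar random variable $Z$, $\sd(Z)$ is its standard deviation and $F_Z$ its distribution function. The Wasserstein distance between two laws is $d_1(Z,Z')=\int|F_Z-F_{Z'}|$.

\section{Problem Statement}
We consider the MJLS
\begin{equation}\label{eq:mjls}
x_{k+1}=A_k(r_k)x_k+B_k(r_k)u_k+c_k(r_k)+G_k(r_k)w_k
\end{equation}
for $0\le k<T$, where $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, and $r_k$ is a Markov chain on $\mathcal S=\{1,\dots,N\}$ with known law.

\begin{assumption}\label{asm}
The chain, $x_0$, and $w_0,\dots,w_{T-1}$ are independent and can be sampled. The mean and covariance of $x_0$ are finite and known, $\E w_k=0$, and $\E w_kw_k^\top=I$.
\end{assumption}

Let $\cF_k$ be generated by $x_0$, the modes $r_0,\dots,r_k$, the disturbances $G_i(r_i)w_i$ for $i<k$, and the private random numbers available to the controller up to time $k$. A \emph{policy} is a square-integrable adapted sequence $u=(u_k)$. A controller that observes states and modes can recover the disturbances from \eqref{eq:mjls}, so these are exactly the causal feedback policies. They form a linear space, and the trajectory is affine in the policy.

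Put $\xi_k=(1,x_k)$ and $z_k=(1,x_k,u_k)$, with $u_T=0$. Constraint $j\in\{1,\dots,m\}$ consists of a time $k_j$, a vector output $y_j=C_j(r_{k_j})z_{k_j}$, a convex $1$-Lipschitz function $h_j$, and a set of modes $\mathcal S_j$ with $\pi_j=\PP(r_{k_j}\in\mathcal S_j)>0$. We write $\PP_j$ and $\E_j$ for conditioning on $r_{k_j}\in\mathcal S_j$, and set
\[
\|y\|_j^2=\E_j|y|^2,\qquad s_j(u)=\|y_j-\E_jy_j\|_j .
\]

\begin{problem}\label{prob:cc}
Given $Q_k\succeq0$, $R_k\succ0$, and $\Sigma_f\succ0$, find a policy such that
\begin{subequations}
\begin{gather}
J=\textstyle\sum_{k<T}\E[x_k^\top Q_kx_k+u_k^\top R_ku_k]\le 1,\label{eq:cost}\\
\E x_T=\mu_f,\qquad \mathrm{cov}(x_T)\preceq\Sigma_f,\label{eq:bc}\\
\PP_j(h_j(y_j)\le0)\ge1-\alpha_j\quad\forall j.\label{eq:cc}
\end{gather}
\end{subequations}
\end{problem}
The cost budget has been scaled to one, and the cost can be minimized by bisection on that scale. The form \eqref{eq:cc} includes half-spaces, polyhedra, norm bounds, and the mode-conditioned control constraints of \cite{so}. Tubes around the mean are treated in Remark~\ref{rem:tube}.

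We next define the surrogates that may replace \eqref{eq:cc}.

\begin{definition}
A \emph{rule} is a real functional $\cR$ of a square-integrable scalar $Z$ that depends only on the law of $Z$, satisfies $\cR(Z+c)=\cR(Z)+c$, and is upper semicontinuous under mean-square convergence. It is \emph{safe} at level $\alpha\in(0,1)$ if $\cR(Z)\le0$ implies $\PP(Z>0)\le\alpha$.
\end{definition}
Safety is equivalent to $\cR\ge\VaR_\alpha$, where $\VaR_\alpha(Z)=\min\{t:\PP(Z>t)\le\alpha\}$. The Cantelli rule is $\E Z+\sqrt{(1-\alpha)/\alpha}\,\sd(Z)$. A bounded nondecreasing probability density $\phi$ on $[0,1]$ defines the \emph{spectral rule}
\[
\cR_\phi(Z)=\textstyle\int_0^1\phi(t)F_Z^{-1}(t)\,dt .
\]
By the rearrangement inequality, $\cR_\phi(Z)$ is the maximum of $\E[\phi(U)Z]$ over all couplings of $Z$ with a uniform variable $U$. It is therefore convex and monotone. The density $\phi=\alpha^{-1}\ind_{[1-\alpha,1]}$ gives the safe rule $\CVaR_\alpha$, and has $\|\phi\|_{L^2}=\alpha^{-1/2}$.

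Given rules $\cR_j$ and weights $\kappa_j\ge1$, let $\varrho_j(u)=\cR_j(h_j(y_j))$, evaluated under $\PP_j$. Let $e=\Sigma_f^{-1/2}(x_T-\mu_f)$. A policy is \emph{$(\eps,\delta)$-feasible} if
\begin{equation}\label{eq:feas}
\begin{gathered}
J\le1+\delta,\qquad|\E e|\le\delta,\qquad\E ee^\top\preceq(1+\delta)I,\\
\varrho_j(u)+\eps\kappa_js_j(u)\le\delta\quad\forall j.
\end{gathered}
\end{equation}
For CVaR we take $\kappa_j=\alpha_j^{-1/2}$, so that $\kappa_js_j$ is the Chebyshev margin. For a general fixed rule we take $\kappa_j=1$.

\begin{problem}\label{prob:gap}
Let $\eps,\delta\in(0,1)$ and $D\ge1$. Call an $(\eps,0)$-feasible policy with $\|y_j\|_j\le D$ for all $j$ a \emph{witness}. Either return a $(0,\delta)$-feasible policy, or report correctly that no witness exists.
\end{problem}

We count operations on real numbers, including random draws, symmetric eigendecompositions, and evaluations of $h_j$ and of a measurable subgradient $h_j'$. Policies are returned as \emph{programs}. A program reads $x_0$, the modes, and the disturbances as they arrive, may draw random numbers, and emits $\cF_k$-measurable outputs at time $k$. Its \emph{cost} is a deterministic bound on its operations and memory over the whole horizon.

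\section{Unconstrained MJLS Steering with a Random Linear Cost}\label{sec:lq}
In Sections~\ref{sec:lq} and~\ref{sec:cc}, each $\cR_j$ is spectral, with a step density $\phi_j$ satisfying $\|\phi_j\|_{L^2}\le\kappa_j$. Let $\bar\phi_j=\max\phi_j$, and let $\beta$ be the permitted failure probability of the design procedure. The \emph{size} $L$ is the number of scalars in the data plus
\[
D+\eps^{-1}+\delta^{-1}+\beta^{-1}+\textstyle\sum_j\bigl(\kappa_j+\bar\phi_j/\pi_j+|h_j(0)|\bigr).
\]
The magnitudes of the system matrices do not enter $L$. We write $\poly$ for a quantity bounded by $L^C$ with an absolute constant $C$.

\subsection{Optimal Control Problem}
We use the regularizer and constants
\begin{gather*}
W(u)=J+\E|e|^2+\textstyle\sum_j\|y_j\|_j^2,\\
\omega=1+n_x+mD^2+\textstyle\sum_j\kappa_j,\qquad\gamma=\delta/(8\omega).
\end{gather*}
Let $\mathcal P$ be the set of multipliers $p=(\lambda,\nu,\Lambda)$ with $\lambda\in[0,1]^{m+1}$, $|\nu|\le1$, and $0\preceq\Lambda\preceq I$. Let $\mathcal Q$ be the set of centers and scales $q=(\theta_j,\sigma_j)_j$ with $|\theta_j|\le D$ and $\gamma\le\sigma_j\le D+\gamma$. Define
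\begin{align}
\cL_{p,q}(u)={}&\lambda_0(J-1)+\nu^\top\E e+\mathrm{Tr}\,\Lambda(\E ee^\top-I)\notag\\
&+\gamma W+\sum_{j=1}^m\lambda_j\eps\kappa_j\Bigl(\frac{\|y_j-\theta_j\|_j^2}{2\sigma_j}+\frac{\sigma_j}2\Bigr).\label{eq:L}
\end{align}
The last bracket is the usual reweighted least-squares bound on $s_j$. It is jointly convex in $(u,\theta_j,\sigma_j)$.

Fix $(p,q)$ and write $\cL=\cL_{p,q}$. This is a convex linear-quadratic cost with positive definite control weights. The coupled Riccati recursion \cite[Ch.~4]{costa}, applied to $\xi_k$, computes $\min\cL$, gains $F_k(i)$, and matrices $H_k(i)\succ0$ in $\poly$ operations. Completing squares gives
\begin{gather}
u_k=F_k(r_k)\xi_k+H_k(r_k)^{-1/2}v_k,\label{eq:v}\\
\cL(u)=\min\cL+\tfrac12\textstyle\sum_k\E|v_k|^2.\label{eq:sq}
\end{gather}
Here \eqref{eq:v} is an affine bijection between policies and square-integrable adapted sequences $v$. We can write
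\[
y_j=y_j^0+\textstyle\sum_k\Gamma_{jk}v_k,
\]
where $y_j^0$ does not depend on $v$, the matrix $\Gamma_{jk}$ is computable from $r_k,\dots,r_{k_j}$, and $\Gamma_{jk}=0$ for $k>k_j$.

Let $W^{(2)}(v)$ be the part of $W$ of degree two in $v$. Since $\cL-\gamma W$ is convex, \eqref{eq:sq} implies
\begin{equation}\label{eq:W2}
W^{(2)}(v)\le\tfrac1{2\gamma}\textstyle\sum_k\E|v_k|^2 .
\end{equation}
Put $\iota_j=\ind_{r_{k_j}\in\mathcal S_j}/\pi_j$. Apply \eqref{eq:W2} to a sequence whose only nonzero term is $v_k=a\ind_{r_k=i}$, and sum over coordinate vectors $a$. By the Markov property,
\begin{equation}\label{eq:Gamma}
\E\bigl[\textstyle\sum_j\iota_j|\Gamma_{jk}|^2\bigm|\cF_k\bigr]\le n_u/(2\gamma).
\end{equation}
This bound takes the place of a stability assumption.

A witness has $W\le\omega$, and hence
\[
\cL\le\cL_{\max}:=1+\textstyle\sum_j\kappa_j(2D^2/\gamma+D).
\]
The algorithm will stop if $\min\cL>\cL_{\max}$, so Lemmas~\ref{lem:resp}--\ref{lem:inner} assume $\min\cL\le\cL_{\max}$. Set
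\[
b^2=\frac{n_u}{2\gamma}\sum_j\frac{\bar\phi_j^2}{\pi_j},
\]
and call a policy \emph{tame} if $|v_k|\le b$ almost surely for every $k$. From $\cL\ge\gamma W-\sqrt W-1-n_x$ and \eqref{eq:sq}, we obtain
\begin{equation}\label{eq:tame}
W(u)\le\poly\quad\text{for every tame }u .
\end{equation}

\subsection{Solution by Simulation}
For $\cF_{k_j}$-measurable random vectors $g_j$, define
\[
\langle g,u\rangle=\textstyle\sum_j\lambda_j\E_j[g_j^\top y_j(u)].
\]
The integer $M$ below is a sample size. None of the bounds denoted by $\poly$ in the four lemmas depends on it.

\begin{lemma}\label{lem:resp}
Suppose a program $\Pi$ of cost $\mathsf C$ outputs $g$, with $|g_j|\le\bar\phi_j$. Then $\cL+\langle g,\cdot\rangle$ has a tame minimizer $u^g$ over all policies. Moreover, $\Pi$ extends to a program of cost $\poly\cdot M\mathsf C$ that also outputs a tame policy $\hat u$ with
\[
|\cL(\hat u)-\cL(u^g)|+\sum_j\|y_j(\hat u)-y_j(u^g)\|_j\le\frac{\poly}{\sqrt M}.
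\]
\end{lemma}
\begin{proof}
Up to a constant, $\langle g,u\rangle=\sum_k\E[\chi_k^\top v_k]$, where $\chi_k=\sum_j\lambda_j\iota_j\Gamma_{jk}^\top g_j$. By \eqref{eq:sq}, the minimizer is $v_k^g=-\E[\chi_k|\cF_k]$. The Cauchy--Schwarz inequality gives
\[
|\chi_k|^2\le\bigl(\textstyle\sum_j\bar\phi_j^2/\pi_j\bigr)\sum_j\iota_j|\Gamma_{jk}|^2 .
\]
Thus $\E[|\chi_k|^2|\cF_k]\le b^2$ by \eqref{eq:Gamma}, and $u^g$ is tame.

At time $k$, first advance $\Pi$ on the real data. Make $M$ copies of its memory, and run each copy to time $T$ with freshly simulated modes, disturbances, and private numbers. The private numbers that $\Pi$ does not read are independent of its run. Hence these copies give $M$ conditionally independent samples from the law of $\chi_k$ given $\cF_k$.

Let $\hat v_k$ be minus their average, projected onto the ball of radius $b$. That ball contains $v_k^g$, so $\E|\hat v_k-v_k^g|^2\le b^2/M$. The program obtains $\hat u$ from \eqref{eq:v} by propagating its own copy of the state. The stated bound follows from \eqref{eq:sq} and \eqref{eq:W2}.
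\end{proof}

We also need the moments of such policies. Sample covariances do not suffice, because exponentially rare mode sequences can carry most of the variance. The next lemma avoids them.

\begin{lemma}\label{lem:mom}
For a tame policy given by a program, each of $J$, $\E e$, $\E ee^\top$, $\E_jy_j$, and $\|y_j\|_j^2$ has an unbiased estimator with second moment at most $\poly$. It uses one simulated run and $\poly$ further operations.
\end{lemma}
\begin{proof}
For the means, use $e$ and $\iota_jy_j$ together with \eqref{eq:tame}. By polarization, it remains to treat a functional $\Upsilon$ equal to $J$, to $\|y_j\|_j^2$, or to $\E(a^\top e)^2$ with $|a|^2\le2$. In each case $\Upsilon\le2W$, and the same inequality holds for the parts of degree two.

Let $u^{[k]}$ use $v_0,\dots,v_{k-1}$ and then set $v=0$. The value $\Upsilon(u^{[0]})$ is computed exactly by moment propagation. Let $V_k(\xi,v,i)$ be the expected contribution to $\Upsilon$ from times $k,\dots,T$, when $\xi_k=\xi$, $r_k=i$, $v_k=v$, and all later $v$ vanish. We regard the bias and noise as multiplied by the first coordinate of $\xi$. Then $V_k(\cdot,\cdot,i)$ is a positive semidefinite quadratic form, computed by a coupled Lyapunov recursion. Telescoping gives
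\begin{gather*}
\Upsilon(u)=\Upsilon(u^{[0]})+\textstyle\sum_k\E\Delta_k,\\
\Delta_k=V_k(\xi_k,v_k,r_k)-V_k(\xi_k,0,r_k).
\end{gather*}
By \eqref{eq:W2}, $V_k(0,v_k,r_k)\le b^2/\gamma$ almost surely. Cauchy--Schwarz for the form $V_k$ then gives
\[
|\Delta_k|\le2\sqrt{V_k(\xi_k,0,r_k)\,b^2/\gamma}+b^2/\gamma .
\]
Since $u^{[k]}$ is tame, $\E V_k(\xi_k,0,r_k)\le2W(u^{[k]})\le\poly$. Hence $\Upsilon(u^{[0]})+\sum_k\Delta_k$ is the required estimator.
\end{proof}

\section{Chance-Constrained MJLS Covariance Steering}\label{sec:cc}
\subsection{Affine Lower Bounds on the Risk}
A program can linearize a spectral rule by ranking its real output among simulated ones.

\begin{lemma}\label{lem:lin}
Suppose a program of cost $\mathsf C$ outputs a tame policy $\hat u$. It extends to a program of cost $\poly\cdot M\mathsf C$ that outputs vectors $g_j$ with $|g_j|\le\bar\phi_j$ and $\|g_j\|_j\le\kappa_j$. There are functionals $\ell_j(u)=\mathrm{const}+\E_j[g_j^\top y_j(u)]$ such that
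\[
\ell_j(u)\le\varrho_j(u)\ \ \forall u,\qquad\ell_j(\hat u)\ge\varrho_j(\hat u)-\poly\cdot M^{-1/4}.
\]
Also, $M$ simulated runs estimate $\varrho_j(\hat u)$ with mean absolute error at most $\poly\cdot M^{-1/4}$.
\end{lemma}
\begin{proof}
Let $\hat y=y_j(\hat u)$ and $Z=h_j(\hat y)$. At time zero, simulate $M-1$ independent copies of $Z$ under $\PP_j$. This is possible because the chain conditioned on $r_{k_j}\in\mathcal S_j$ is a Markov chain whose transitions are found by a backward recursion. At time $k_j$, let $i$ be the rank of the real $Z$ among the $M$ values, in increasing order, with ties broken at random. Set
\begin{gather*}
\zeta=M\textstyle\int_{(i-1)/M}^{i/M}\phi_j,\qquad g_j=\zeta\,h_j'(\hat y),\\
\ell_j(u)=\E_j\bigl[\zeta Z+g_j^\top(y_j(u)-\hat y)\bigr].
\end{gather*}
Under $\PP_j$, the rank is uniform. If $U'$ is uniform on $[0,1]$ and independent of everything else, then $U=(i-1+U')/M$ is uniform, and $\zeta$ is the average of $\phi_j(U)$ over $U'$. This gives both bounds on $g_j$. Convexity of $h_j$ and the rearrangement inequality give
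\[
\ell_j(u)\le\E_j[\phi_j(U)h_j(y_j(u))]\le\varrho_j(u).
\]

Let $F_M$ be the empirical distribution function of the $M$ values, and let $F$ be that of $Z$ under $\PP_j$. By exchangeability, $\ell_j(\hat u)=\E_j\cR_j(F_M)$. Moreover,
\begin{gather*}
|\cR_j(F_M)-\varrho_j(\hat u)|\le\bar\phi_j\textstyle\int|F_M-F|,\\
\E_j|F_M-F|\le\min\bigl\{1/(2\sqrt M),\,2F(1-F)\bigr\}.
\end{gather*}
Let $s=\sd(Z)$ under $\PP_j$, so that $s\le s_j(\hat u)\le\poly$. Chebyshev's inequality gives $F(t)(1-F(t))\le s^2/(t-\E_jZ)^2$. Splitting the integral at distance $2sM^{1/4}$ from the mean gives $\E_j\int|F_M-F|\le4sM^{-1/4}$. This proves the remaining claims.
\end{proof}

\subsection{Inner Iteration of Bounded Depth}
Collect the constraint residuals in the vector
\[
\Xi(u)=\bigl(J-1,\ (\varrho_j+\tfrac\eps2\kappa_js_j)_j,\ \E e,\ \E ee^\top-I\bigr).
\]
For $p\in\mathcal P$, the inner product $p\cdot\Xi(u)$ is convex in $u$.

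For fixed $(p,q)$, we run the following dual averaging iteration \cite{nesterov,bach}. Let
\[
K=\lceil22/\eps^2\rceil,\qquad\tau_l=l(l+1)/2,\qquad\bar g^0=0.
\]
For $l=1,\dots,K+1$, apply Lemma~\ref{lem:resp} to $\bar g^{l-1}$. Denote the exact minimizer by $u^l$ and the simulated policy by $\hat u^l$. If $l\le K$, apply Lemma~\ref{lem:lin} to $\hat u^l$ to obtain $g^l$ and $\ell^l=\sum_j\lambda_j\ell_j^l$, and set $\bar g^l=\tau_l^{-1}\sum_{i\le l}i\,g^i$. The resulting program has cost $(\poly\cdot M^2)^{K+1}$.

\begin{lemma}\label{lem:inner}
Let $u^*$ be a witness. Define $q^*\in\mathcal Q$ by $\theta_j^*=\E_jy_j(u^*)$ and $\sigma_j^*=s_j(u^*)+\gamma$. Then
\begin{multline}\label{eq:inner}
\sum_{l=1}^K\frac l{\tau_K}\,p\cdot\Xi(\hat u^l)\le\nabla_q\cL_{p,q}(\hat u^{K+1})\cdot(q-q^*)\\
+\delta/8+\poly\cdot M^{-1/4}.
\end{multline}
\end{lemma}
\begin{proof}
Put $\Theta=\sum_j\lambda_j\kappa_j\sigma_j$ and $\Phi_l=\sum_{i\le l}i(\cL+\ell^i)$, with $\Phi_0=0$. The policy $u^l$ minimizes $\Phi_{l-1}$, and
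\[
\Phi_l=\tau_l\bigl(\cL+\langle\bar g^{l-1},\cdot\rangle\bigr)+l\langle g^l-\bar g^{l-1},\cdot\rangle+\mathrm{const}.
\]
For any $u$, let $d_j=\|y_j(u)-y_j(u^l)\|_j$. The quadratic terms in \eqref{eq:L}, the bound $\|g_j^l-\bar g_j^{l-1}\|_j\le2\kappa_j$, and $l^2\le2\tau_l$ give
\begin{align*}
\Phi_l(u)-\Phi_l(u^l)&\ge\sum_j\lambda_j\kappa_j\Bigl(\frac{\tau_l\eps d_j^2}{2\sigma_j}-2ld_j\Bigr)\\
&\ge-\frac{2l^2\Theta}{\eps\tau_l}\ge-\frac{4\Theta}\eps .
\end{align*}
Thus $\min\Phi_l\ge\min\Phi_{l-1}+l(\cL+\ell^l)(u^l)-4\Theta/\eps$. Summing over $l$ and using $8/(\eps(K+1))\le3\eps/8$, we get
\begin{equation}\label{eq:da}
\sum_{l=1}^K\frac l{\tau_K}(\cL+\ell^l)(u^l)-\frac38\eps\Theta\le\frac{\min\Phi_K}{\tau_K}.
\end{equation}

The error $3\eps\Theta/8$ need not be small, but the terms $\sigma_j/2$ in \eqref{eq:L} absorb it. Indeed,
\[
\frac{\|y_j-\theta_j\|_j^2}{2\sigma_j}+\frac{\sigma_j}8\ge\frac{\|y_j-\theta_j\|_j}2\ge\frac{s_j}2,
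\]
so every policy satisfies
\[
p\cdot\Xi(u)\le\cL(u)+\textstyle\sum_j\lambda_j\varrho_j(u)-\frac38\eps\Theta .
\]
Apply this at $\hat u^l$. Replace $\sum_j\lambda_j\varrho_j(\hat u^l)$ by $\ell^l(\hat u^l)$ using Lemma~\ref{lem:lin}, and then replace $\hat u^l$ by $u^l$ using Lemma~\ref{lem:resp}. By \eqref{eq:da}, the left side of \eqref{eq:inner} is at most $\min\Phi_K/\tau_K+\poly\cdot M^{-1/4}$.

Now consider the jointly convex function
\[
\Psi(u,q')=\cL_{p,q'}(u)+\tau_K^{-1}\textstyle\sum_{l\le K}l\,\ell^l(u).
\]
At $(u^{K+1},q)$, its value is $\min\Phi_K/\tau_K$ and its derivative in $u$ vanishes. Therefore
\[
\frac{\min\Phi_K}{\tau_K}\le\Psi(u^*,q^*)+\nabla_q\cL_{p,q}(u^{K+1})\cdot(q-q^*).
\]
At $(u^*,q^*)$, the bracket in \eqref{eq:L} is at most $s_j(u^*)+\gamma$. Since $\ell_j^l\le\varrho_j$ and $u^*$ is $(\eps,0)$-feasible,
\[
\Psi(u^*,q^*)\le\gamma W(u^*)+\gamma\textstyle\sum_j\kappa_j\le\gamma\omega=\delta/8 .
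\]
Finally, the components of $\nabla_q\cL_{p,q}$ are
\begin{equation}\label{eq:grad}
\lambda_j\eps\kappa_j\frac{\theta_j-\E_jy_j}{\sigma_j},\qquad
\frac{\lambda_j\eps\kappa_j}2\Bigl(1-\frac{\|y_j-\theta_j\|_j^2}{\sigma_j^2}\Bigr).
\end{equation}
By Lemma~\ref{lem:resp} and \eqref{eq:tame}, they change by at most $\poly/\sqrt M$ when $u^{K+1}$ is replaced by $\hat u^{K+1}$.
\end{proof}

\subsection{Sequential Control Synthesis Framework}
Algorithm~\ref{alg} adjusts $p$ and $q$ by projected gradient steps. Each round restarts the inner iteration, so no program calls a program from an earlier round.

\begin{algorithm}[ht]
\caption{Risk-constrained MJLS covariance steering}\label{alg}
\begin{algorithmic}[1]
\State Choose any $(p^1,q^1)\in\mathcal P\times\mathcal Q$;
\For{$t=1,\dots,n$}
\State Solve the Riccati recursion for $\cL_{p^t,q^t}$;
\If{$\min\cL_{p^t,q^t}>\cL_{\max}$} \Return ``no witness'';\EndIf
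\State Build the inner policies $\hat u^{t,1},\dots,\hat u^{t,K+1}$;
\State Compute estimates $\tilde\Xi^t$ of $\Xi^t=\sum_{l\le K}\frac l{\tau_K}\Xi(\hat u^{t,l})$ and $\tilde d^t$ of $d^t=\nabla_q\cL_{p^t,q^t}(\hat u^{t,K+1})$;
\State Project $(p^t+\eta\tilde\Xi^t,\ q^t-\eta\tilde d^t)$ onto $\mathcal P\times\mathcal Q$ to obtain $(p^{t+1},q^{t+1})$;
\EndFor
\If{$\max_{p\in\mathcal P}p\cdot\frac1n\sum_t\tilde\Xi^t>\delta/2$} \Return ``no witness'';\EndIf
\State \Return $\bar u=\frac1n\sum_t\sum_{l\le K}\frac l{\tau_K}\hat u^{t,l}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, suppose each rule is spectral with a step density satisfying $\|\phi_j\|_{L^2}\le\kappa_j$. For suitable $M,n,1/\eta\le\poly$, the following holds with probability at least $1-\beta$. Algorithm~\ref{alg} either returns an $(\eps/2,\delta)$-feasible policy or reports correctly that no witness exists. Both the algorithm and an execution of its policy take $L^{O(1/\eps^2)}$ operations.
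\end{theorem}
\begin{proof}
Choose $M$ so that the last term of \eqref{eq:inner} is at most $\delta/8$. Let $\Delta\le\poly$ be the diameter of $\mathcal P\times\mathcal Q$. We have $|\varrho_j|\le\kappa_j(|h_j(0)|+\|y_j\|_j)$. Together with \eqref{eq:tame} and \eqref{eq:grad}, this gives a bound $\mathsf G\le\poly$ on $1+|(\Xi^t,d^t)|$ that does not depend on $n$. Take $n=\lceil(16\Delta\mathsf G/\delta)^2\rceil$ and $\eta=\Delta/(\mathsf G\sqrt n)$.

By Lemmas~\ref{lem:mom} and~\ref{lem:lin} and Markov's inequality, $\poly$ fresh runs estimate $(\Xi^t,d^t)$ within $\delta/(16\Delta)$, with conditional failure probability at most $\beta/n$. Here $s_j$ is recovered from $s_j^2=\|y_j\|_j^2-|\E_jy_j|^2$. Assume that all $n$ estimates succeed.

For any sequence of vectors of norm at most $\mathsf G$, projected gradient steps of this size have average regret at most $\Delta\mathsf G/\sqrt n$ \cite{zinkevich}. Including the estimation error, every $(p,q)\in\mathcal P\times\mathcal Q$ satisfies
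\[
\frac1n\sum_t\bigl[(p-p^t)\cdot\Xi^t+d^t\cdot(q^t-q)\bigr]\le\frac\delta8 .
\]
Suppose a witness exists. Then the algorithm does not stop inside the loop. Put $q=q^*$ and add the average of \eqref{eq:inner} over the rounds. With $\bar\Xi=\frac1n\sum_t\Xi^t$, this gives $p\cdot\bar\Xi\le3\delta/8$ for all $p\in\mathcal P$. The final test therefore lets the algorithm return $\bar u$.

Conversely, whenever $\bar u$ is returned, convexity gives
\[
p\cdot\Xi(\bar u)\le p\cdot\bar\Xi\le\delta\qquad\forall p\in\mathcal P .
\]
Taking $p$ with a single nonzero block yields each inequality in \eqref{eq:feas}, with $\eps/2$ in place of $\eps$.

The policy $\bar u$ is executed by running its component programs on the same modes and disturbances and averaging their inputs. Design and execution both use $\poly$ runs of programs of cost $(\poly\cdot M^2)^{K+1}=L^{O(1/\eps^2)}$.
\end{proof}

\begin{corollary}\label{cor}
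Suppose some causal policy satisfies \eqref{eq:cost}, \eqref{eq:bc}, $\|y_j\|_j\le D$, and
\[
\CVaR_{\alpha_j}(h_j(y_j))+\eps\,s_j/\sqrt{\alpha_j}\le-\delta\qquad\forall j .
\]
Then, with probability at least $1-\beta$ and in $L^{O(1/\eps^2)}$ operations, one obtains a policy that satisfies every chance constraint \eqref{eq:cc} exactly. It meets the cost and terminal conditions within $\delta$, in the sense of \eqref{eq:feas}.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to $h_j+\delta$ and use the safety of CVaR.
\end{proof}

\begin{remark}\label{rem:tube}
Tube constraints $h_j(y_j-\E_jy_j)\le0$ are handled by the same proof. Use $h_j(y_j-\theta_j)$, and add the residual $\E_jy_j-\theta_j$ to $\Xi$ and to $\cL$ with a multiplier $|\nu_j|\le1$. Increase $\cL_{\max}$ by $2mD$. The lower bounds of Lemma~\ref{lem:lin} are jointly affine in $(u,\theta_j)$, so $\Psi$ remains jointly convex. Its $\theta_j$-gradient gains the term $-\nu_j-\lambda_j\E_j\bar g_j^K$, which is estimated by sampling. Averaging the centers along with the policies, and using that $h_j$ is $1$-Lipschitz, gives the result with $2\delta$ in place of $\delta$.
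\end{remark}

\section{Limits of Tractable Surrogates}
We call a rule \emph{NP-hard} if, for some constants $\eps,\delta,D>0$, it is NP-hard to distinguish instances that have a witness from instances that have no $(0,\delta)$-feasible policy. Any algorithm for Problem~\ref{prob:gap} makes this distinction. All our reductions produce rational data in polynomial time. We use the following consequence of the PCP theorem.

\begin{lemma}[Guruswami \cite{guruswami}]\label{lem:pcp}
Given a $3$-uniform hypergraph, it is NP-hard to distinguish the case in which some $2$-coloring has no monochromatic edge from the case in which every $2$-coloring leaves at least $1/21$ of the edges monochromatic.
\end{lemma}

The reductions from this problem use $T=2$, a fixed mode $r_0$, and the dynamics $x_0=0$, $x_1=u_0$, $x_2=0$. We take $Q_k=0$, $R_1=I$, $\mu_f=0$, and $\Sigma_f=I$. The outputs are scalar affine functions of $u_0$ with coefficients selected by $r_1$, and $h_j(y)=y$, $\mathcal S_j=\mathcal S$. The control $u_0$ may be random, but it is independent of $r_1$.

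\subsection{Safe Rules Below CVaR}
Define the lower envelope
\[
\uR(Z)=\lim_{\eta\downarrow0}\ \inf\{\cR(Z'):Z'\in L^2,\ d_1(Z,Z')<\eta\}.
\]
It is the largest $d_1$-lower semicontinuous functional below $\cR$. The next lemma says that a rule which rewards added randomness is hard.

\begin{lemma}\label{lem:cond}
Suppose $\cR$ is not NP-hard for instances with $T=2$ and one half-space constraint. Then $\uR(\E[Z|\cG])\le\cR(Z)$ for every $Z\in L^2$ and every finite $\sigma$-algebra $\cG$.
\end{lemma}
\begin{proof}
\emph{Step 1: a gap between two norms.} This step is an elementary case of the hardness of the $2\to1$ norm; compare \cite{briet}. Take a hypergraph from Lemma~\ref{lem:pcp} without isolated vertices. Choose a uniform edge $\{i_1,i_2,i_3\}$, and let $a^\top u$ be chosen uniformly among the four linear forms
\[
u_{i_1},\quad u_{i_2},\quad u_{i_3},\quad u_{i_1}+u_{i_2}+u_{i_3}.
\]
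In the first case of Lemma~\ref{lem:pcp}, a proper $\pm1$ coloring gives $|a^\top u|=1$ surely. In the second case, we claim that
\begin{equation}\label{eq:gap}
\E|a^\top u|\le\tfrac{167}{168}\bigl(\E(a^\top u)^2\bigr)^{1/2}\qquad\forall u .
\end{equation}
Normalize $\E(a^\top u)^2=1$ and color the vertices by the signs of $u$. On a monochromatic edge, the four absolute values are $t_1,t_2,t_3$, and $t_1+t_2+t_3$. Since $(t_1+t_2+t_3-1)-\sum_i(t_i-1)=2$, their squared deviations from $1$ sum to at least $1$. Hence $2-2\E|a^\top u|\ge1/84$, which is \eqref{eq:gap}.

\emph{Step 2: removing symmetric noise.} Let $X,Y\in L^2$, and let $\varsigma$ be a fair sign independent of $(X,Y)$. We show that
\begin{equation}\label{eq:sym}
\uR(X)\le\cR(X+\varsigma Y).
\end{equation}
Fix $c>\cR(X+\varsigma Y)$ and $\eta>0$. By upper semicontinuity, there are $X',Y_0$ within $L^2$ distance $\eta$ of $X,Y$, and a rational $c_1$, such that $\cR(X'+\varsigma Y_0)<c_1<c$. We can take $(X',Y_0)$ to have finitely many rational values with rational probabilities.

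For each hypergraph, let $r_1$ draw $(X',Y_0)$, $\varsigma$, and $a$ independently, and set
\[
R_0=\E aa^\top\succ0,\qquad y=X'+\varsigma Y_0\,a^\top u_0-c_1 .
\]
A proper coloring has $J=1$ and gives $y$ the law of $X'+\varsigma Y_0-c_1$. It is a witness for constants $\eps,D$ independent of the hypergraph.

Choose $0<\delta<c-c_1$ with $\frac{167}{168}\sqrt{1+\delta}\le0.999$. By hypothesis, this construction is not an NP-hardness reduction. So some hypergraph in the second case has a $(0,\delta)$-feasible policy. For that policy, \eqref{eq:gap} and Jensen's inequality give $\E|a^\top u_0|\le0.999$. Setting $Y'=Y_0\,a^\top u_0$, we obtain
\begin{gather*}
\cR(X'+\varsigma Y')<c,\qquad\E|X'-X|\le\eta,\\
\E|Y'|\le0.999(\E|Y|+\eta).
\end{gather*}
The pair $(X',Y')$ is square-integrable and independent of $\varsigma$, so we may repeat the argument with $\eta/2,\eta/4,\dots$. The noise term tends to zero in $L^1$, and the first term stays within $2\eta$ of $X$. Since $\eta$ is arbitrary, $\uR(X)\le c$. This proves \eqref{eq:sym}.

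\emph{Step 3: removing arbitrary noise.} Let $Z'$ be a conditionally independent copy of $Z$ given $\cG$, and put $\mathsf AZ=(Z+Z')/2$. Then $Z$ has the law of $\mathsf AZ+\varsigma(Z-Z')/2$. By \eqref{eq:sym}, $\uR(\mathsf AZ)\le\cR(Z)$.

On an extension of the probability space, choose $Z_n\to Z$ in $L^1$ with $\cR(Z_n)\to\uR(Z)$. Taking conditional copies of the pairs $(Z_n,Z)$ shows that $d_1(\mathsf AZ_n,\mathsf AZ)\to0$. Lower semicontinuity now gives $\uR(\mathsf AZ)\le\uR(Z)$. The iterate $\mathsf A^nZ$ is an average of $2^n$ conditionally independent copies, and converges to $\E[Z|\cG]$ in $d_1$. Lower semicontinuity completes the proof.
\end{proof}

\begin{theorem}\label{thm:frontier}
Let $\cR$ be a rule that is safe at level $\alpha$. If $\cR(Z)<\CVaR_\alpha(Z)$ for some $Z\in L^2$, then $\cR$ is NP-hard, even with $T=2$ and one half-space constraint.
\end{theorem}
\begin{proof}
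Suppose it is not. The functional $\VaR_\alpha$ is $d_1$-lower semicontinuous, so safety implies $\VaR_\alpha\le\uR$. Fix $Z$ and $\alpha'\in(\alpha,1)$. Write $Z=F_Z^{-1}(U)$, and let $\cG$ be generated by the event $U>1-\alpha'$. On this event, whose probability exceeds $\alpha$, we have $\E[Z|\cG]=\CVaR_{\alpha'}(Z)$. Lemma~\ref{lem:cond} gives
\[
\CVaR_{\alpha'}(Z)\le\VaR_\alpha(\E[Z|\cG])\le\cR(Z).
\]
Letting $\alpha'\downarrow\alpha$ shows that $\cR\ge\CVaR_\alpha$, a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:frontier} concerns surrogates that are solved to a guaranteed accuracy on all instances. It does not exclude procedures such as \cite{alsox}, which can improve on the CVaR solution of a given instance.
\end{remark}

\subsection{Classification of Rules}
\begin{theorem}\label{thm:dich}
Let $\cR$ be a monotone, positively homogeneous rule that is Lipschitz in $L^1$. If $\cR$ is convex, then for every fixed $\eps>0$, Problem~\ref{prob:gap} has a randomized algorithm using polynomially many operations. If $\cR$ is not convex, it is NP-hard.
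\end{theorem}
\begin{proof}
Suppose $\cR$ is convex. Kusuoka's theorem \cite{kusuoka} represents $\cR$ on bounded variables as a supremum of mixtures of $\CVaR_\alpha$, $\alpha\in[0,1]$, where $\CVaR_0$ is the essential supremum. Testing on indicators of small events shows that each mixture is a spectral rule whose density is bounded by the Lipschitz constant. By continuity, the representation extends to $L^2$.

A uniformly bounded set of monotone densities is totally bounded in $L^2$. Choose a finite set $\mathcal D$ of rational nondecreasing step densities within Hausdorff distance $\eps/4$ of this set. A difference of densities has integral zero, so
\[
\bigl|\cR(Z)-\max_{\phi\in\mathcal D}\cR_\phi(Z)\bigr|\le\tfrac\eps4\,\sd(Z).
\]
Replace each constraint by one for every $\phi\in\mathcal D$. Apply Theorem~\ref{thm:main} with the common weight $\kappa=\max_{\mathcal D}\max\phi$ and with $\eps/(2\kappa)$ in place of $\eps$. Since $\sd(h_j(y_j))\le s_j$, a witness for $\cR$ remains a witness. A returned policy satisfies $\cR_\phi(h_j(y_j))+\eps s_j/4\le\delta$ for all $\phi\in\mathcal D$, so it is $(0,\delta)$-feasible for $\cR$. The set $\mathcal D$ depends only on $\cR$ and $\eps$.

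Now suppose $\cR$ is neither convex nor NP-hard. The Lipschitz property gives $\uR=\cR$, so Lemma~\ref{lem:cond} yields
\begin{equation}\label{eq:dil}
\cR(\E[Z|\cG])\le\cR(Z).
\end{equation}
By continuity, there is a finitely valued pair $(Z_0,Z_1)$, with rational values and probabilities, such that $f(t)=\cR(Z_0+tZ_1)$ satisfies $2f(1/2)>f(0)+f(1)$. Adding a rational constant to $Z_1$, we may assume $f(1/2)>\max\{f(0),f(1)\}$.

For each level $c$ strictly between these two numbers, let $I_c$ be the component of $\{f>c\}$ containing $1/2$. We have $f=c$ at its endpoints. The endpoints are monotone in $c$, so they have a common continuity point. Near that point, choose $c_1<c_2$ such that $I_{c_2}$ contains the middle four fifths of $I_{c_1}$. Subtract a rational number in $(c_1,c_2)$ from $Z_0$. Reparametrize $t$ so that $0$ and $1$ correspond to rational points close to the endpoints of $I_{c_1}$. Then, for some $\delta_0>0$,
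\[
f(0)<0,\quad f(1)<0,\quad f\ge\delta_0\text{ on }[1/8,7/8].
\]

Given a hypergraph on $d$ vertices, let $R_0=I/d$ and let $r_1$ draw $(Z_0,Z_1)$. Use the output $Z_0+u_{0,i}Z_1$ for each vertex $i$. For each edge $E$, use the outputs $1-\sum_{i\in E}u_{0,i}$ and $\sum_{i\in E}u_{0,i}-2$. A proper $\{0,1\}$ coloring is a witness for constant $\eps$ and $D$.

Conversely, take a $(0,\delta)$-feasible policy with $\delta<\min\{\delta_0,1/2\}$. Apply \eqref{eq:dil} with $\cG$ generated by $r_1$. No coordinate of $\E u_0$ lies in $[1/8,7/8]$, and every edge sum of $\E u_0$ lies in $[1/2,5/2]$. Thresholding at $1/2$ gives a proper coloring. Thus $\cR$ is NP-hard, a contradiction.
\end{proof}

\subsection{Dependence on the Margin}
\begin{theorem}\label{thm:nofptas}
If $1/\eps$ and $1/\delta$ are given in unary as part of the input, Problem~\ref{prob:gap} is NP-hard under Turing reductions, even for $\CVaR_{1/2}$ with half-space constraints.
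\end{theorem}
The proof is in the appendix. The reduction has polynomial size. So there is a constant $c>0$ such that an algorithm with $L^{O(\eps^{-c})}$ operations would decide $n$-variable 3SAT in $2^{o(n)}$ operations. If no such 3SAT algorithm exists, the exponent in Theorem~\ref{thm:main} is optimal up to the power of $1/\eps$.

\section{Analytical Example}
This example shows that a better tail bound alone cannot give Corollary~\ref{cor}, and that nonlinear policies are needed. Let $\alpha\le1/9$, and consider one scalar step $x_1=x_0+u_0$ with $J=\E u_0^2$, $\mu_f=0$, and $\Sigma_f=1$. Let $x_0$ be symmetric, with $|x_0|=(2\alpha)^{-1/2}$ with probability $2\alpha$ and $|x_0|=1$ otherwise. Such a law arises from an earlier uncontrolled step with mode-dependent bias, after which the modes merge. We require $\PP(|u_0|\le u_{\max})\ge1-\alpha$.

An affine policy that meets the terminal mean has the form $u_0=-Fx_0$. The terminal variance condition is $(1-F)^2(2-2\alpha)\le1$, which forces $F\ge1/4$. Even with the chance constraint evaluated exactly, affine feedback therefore needs
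\[
u_{\max}\ge(32\alpha)^{-1/2}.
\]
The policy $u_0=-\mathrm{sign}(x_0)$ meets the cost and terminal conditions with $|u_0|=1$. Hence Corollary~\ref{cor} applies as soon as $u_{\max}\ge1+\eps\alpha^{-1/2}+\delta$. As $\alpha\to0$, the ratio of the two bounds tends to $1/(\sqrt{32}\,\eps)$, which exceeds any given constant for small $\eps$.

\section{Conclusion}
In this paper, we showed that the exponential mixture generated by an MJLS does not force the use of Chebyshev bounds. CVaR-constrained covariance steering over all causal policies has a polynomial-time approximation scheme, and every safe rule that is anywhere below CVaR is NP-hard. The result is a complexity classification. The degree of the polynomial is large, and we have not implemented the algorithm. The upper bound counts real operations rather than bit operations, meets the cost and terminal conditions within a tolerance, and treats constraints that each refer to a single time step.

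\begin{thebibliography}{99}
\bibitem{hotz} A. Hotz and R. E. Skelton, ``Covariance control theory,'' \emph{Int. J. Control}, 1987.
\bibitem{chen} Y. Chen, T. T. Georgiou, and M. Pavon, ``Optimal steering of a linear stochastic system to a final probability distribution, Part I,'' \emph{IEEE Trans. Autom. Control}, 2016.
\bibitem{okamoto} K. Okamoto, M. Goldshtein, and P. Tsiotras, ``Optimal covariance control for stochastic systems under chance constraints,'' \emph{IEEE Control Syst. Lett.}, 2018.
\bibitem{liu} F. Liu, G. Rapakoulias, and P. Tsiotras, ``Optimal covariance steering for discrete-time linear stochastic systems,'' \emph{IEEE Trans. Autom. Control}, 2025.
\bibitem{kumagai} N. Kumagai and K. Oguri, ``On the optimality of Markovian policies for chance-constrained covariance steering,'' arXiv:2608.22589, 2026.
\bibitem{costa} O. L. V. Costa, M. D. Fragoso, and R. P. Marques, \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
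\bibitem{masto} S. Shrivastava and K. Oguri, ``MASTO: Missed-thrust aware stochastic trajectory optimization,'' arXiv:2611.30244, 2026.
\bibitem{so} S. Shrivastava and K. Oguri, ``Chance-constrained covariance steering for discrete-time Markov jump linear systems,'' arXiv:2503.13675, 2025.
\bibitem{wang} F. Wang, S. Ganguly, and P. Tsiotras, ``Covariance steering of discrete-time Markov jump linear systems with multiplicative noise,'' arXiv:2604.19994, 2026.
\bibitem{ru} R. T. Rockafellar and S. Uryasev, ``Optimization of conditional value-at-risk,'' \emph{J. Risk}, 2000.
\bibitem{ns} A. Nemirovski and A. Shapiro, ``Convex approximations of chance constrained programs,'' \emph{SIAM J. Optim.}, 2006.
\bibitem{sopasakis} P. Sopasakis, M. Schuurmans, and P. Patrinos, ``Risk-averse risk-constrained optimal control,'' in \emph{Proc. European Control Conf.}, 2019.
\bibitem{lanzhou} G. Lan and Z. Zhou, ``Dynamic stochastic approximation for multi-stage stochastic optimization,'' \emph{Math. Program.}, 2021.
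\bibitem{lan} G. Lan, ``Complexity of stochastic dual dynamic programming,'' \emph{Math. Program.}, 2022.
\bibitem{zhang} J. Zhang and P. Jaillet, ``Efficient online mirror descent stochastic approximation for multi-stage stochastic programming,'' arXiv:2506.15392, 2025.
\bibitem{cetin} S. Cetin, Y. Chen, D. A. Goldberg, and Y. Zhang, ``Online stochastic packing with general correlations,'' preprint, 2025.
\bibitem{goldberg} D. A. Goldberg and Y. Chen, ``Beating the curse of dimensionality in options pricing and optimal stopping,'' preprint, 2018.
\bibitem{luedtke} J. Luedtke, S. Ahmed, and G. L. Nemhauser, ``An integer programming approach for linear programs with probabilistic constraints,'' \emph{Math. Program.}, 2010.
\bibitem{chenjiang} R. Chen and N. Jiang, ``Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming,'' arXiv:2603.27957, 2026.
\bibitem{nesterov} Y. Nesterov, ``Primal-dual subgradient methods for convex problems,'' \emph{Math. Program.}, 2009.
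\bibitem{bach} F. Bach, ``Duality between subgradient and conditional gradient methods,'' \emph{SIAM J. Optim.}, 2015.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{guruswami} V. Guruswami, ``Inapproximability results for set splitting and satisfiability problems with no mixed clauses,'' \emph{Algorithmica}, 2004.
\bibitem{briet} J. Bri\"et, O. Regev, and R. Saket, ``Tight hardness of the non-commutative Grothendieck problem,'' \emph{Theory Comput.}, 2017.
\bibitem{alsox} N. Jiang and W. Xie, ``ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs,'' \emph{Oper. Res.}, 2022.
\bibitem{kusuoka} S. Kusuoka, ``On law invariant coherent risk measures,'' \emph{Adv. Math. Econ.}, 2001.
\bibitem{lfkn} C. Lund, L. Fortnow, H. Karloff, and N. Nisan, ``Algebraic methods for interactive proof systems,'' \emph{J. ACM}, 1992.
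\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:nofptas}}
We let the controller play the prover in the sum-check protocol \cite{lfkn}. Satisfiability is NP-hard for 3CNF formulas in which each of the $n$ variables occurs at most five times. Let $f$ be the product of the clause polynomials of such a formula. It has degree at most five in each variable and equals the truth value on $\{0,1\}^n$. The formula is unsatisfiable if and only if $\sum_{\{0,1\}^n}f$ vanishes modulo each of the first $n+1$ primes above $20n$. It suffices to decide this congruence for one such prime $P$.

\emph{The system.} Let the modes be independent and uniform on $\mathbb F_P\times\{0,1\}$, and let $\rho_k$ be the first component of $r_k$. Write $f_k(\rho_1,\dots,\rho_k)$ for the sum of $f$ over Boolean values of the remaining variables, modulo $P$. For $1\le k\le n$, the coordinates of $u_{k-1}$ are indexed by the polynomials $g$ over $\mathbb F_P$ of degree at most five. For $a\in\mathbb F_P$, put
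\[
b_0(a)=\ind_{a=0},\qquad b_k(a)=\textstyle\sum_{g:\,g(\rho_k)=a}u_{k-1}(g).
\]
The state stores all past controls, the vectors $b_k$, and the indicators $\ind_{\rho_k=a}$. These updates have the form \eqref{eq:mjls}, after padding to a common dimension. Consider the inequalities
\begin{gather*}
u_{k-1}(g)\ge0,\qquad\textstyle\sum_gu_{k-1}(g)\le1,\\
\textstyle\sum_{g:\,g(0)+g(1)=a}u_{k-1}(g)\le b_{k-1}(a).
\end{gather*}

The value $f(\rho_1,\dots,\rho_n)$ is computed by a layered branching program of polynomial size. It reads the variables of each clause in turn and remembers the running product. Index $u_n$ by its nodes, and add the inequalities
\begin{gather*}
u_n(\mathrm{source})\ge1,\qquad u_n(\mathrm{sink}_a)\le b_n(a),\\
u_n(v')\ge u_n(v)+\ind_{\rho_i=a}-1,
\end{gather*}
the last for each edge $v\to v'$ labeled $\rho_i=a$.

Write all these inequalities as $\psi_j\le0$, $j=1,\dots,m$, with $\psi_j$ affine in $x_{n+1}$. Let $B\in\{0,1\}$ be the second component of $r_{n+1}$, and set
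\[
y_j=B\psi_j-\delta,\quad\delta=\tfrac1{10nm},\quad\eps=\tfrac\delta3,\quad D=3 .
\]
Since $B$ is a fair coin independent of $\psi_j$,
\[
\CVaR_{1/2}(y_j)=\E(\psi_j)_+-\delta .
\]
A last step sends the state to zero, with $\mu_f=0$ and $\Sigma_f=I$. Take $Q_k=0$ and $R_k=I/(Tn_u)$.

\emph{The case $f_0=0$.} Let $u_{k-1}$ be the indicator of the polynomial $g_k^*=f_k(\rho_1,\dots,\rho_{k-1},\cdot)$, and let $u_n$ be the indicator of the computation path. Then $-2\le\psi_j\le0$ surely, and this policy is a witness.

\emph{The case $f_0\ne0$.} Take any policy. Let $V=\sum_j(\psi_j)_+$ and $t_k=b_k(f_k(\rho_1,\dots,\rho_k))$. Then $t_0=0$, and summing the inequalities along the computation path gives $t_n\ge1-V$. The inequalities for $u_{k-1}$ imply
\[
u_{k-1}(g_k^*)_+\le t_{k-1}+V,\qquad\textstyle\sum_gu_{k-1}(g)_+\le1+V .
\]
A polynomial $g\ne g_k^*$ agrees with $g_k^*$ at no more than five points, and $\rho_k$ is independent of $\cF_{k-1}$. Hence
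\[
\E t_k\le\E t_{k-1}+5/P+2\,\E V .
\]
Summing over $k$ gives $1-\E V\le1/4+2n\,\E V$, so $\E V\ge1/(4n)$. A $(0,\delta)$-feasible policy would have $\E V\le2m\delta=1/(5n)$. Therefore no such policy exists. \hfill$\square$

\end{document}
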